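\documentclass{article}
\usepackage[a4paper,left=30mm,right=20mm,top=20mm,bottom=20mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\upi}{\underline{\pi}}
\newcommand{\T}{\mathsf{T}}

\title{Emergent Priors in Games with Uncertainty\\
\large The converse of No Fictional Faith, and the Secant Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Konczer's extended equilibrium, the priors of the players are part of the solution. We ask which sets of prior profiles a finite game can produce. For three or more players, and for two players facing two states, we show that they are exactly the nonempty compact semialgebraic sets allowed by the ``No Fictional Faith'' theorem. Two-player constant-sum games with two states obey an additional ``Secant Law'': wherever the players disagree, the set is cut out by bounds on the secant slopes of rational functions. Among the sets in which the players always disagree, we characterize those that come from such games. Discs occur, but no arc of the curve $P^{1/4}+Q^{1/4}=1$ can even be part of the boundary.
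\end{abstract}

\section{Introduction}

A game with uncertainty \cite{K} has a payoff-relevant state on which no probability distribution is given. In an extended equilibrium, each player best responds under a prior of her own, and this prior maximizes her expected regret. Konczer proves one restriction on these emergent priors, the No Fictional Faith theorem: if a player is certain of the state in an equilibrium, then any other prior would serve her equally well.

This paper asks whether there is any other restriction. Call the set of all equilibrium prior profiles of a game its \emph{prior set}. Given the players and the states, which sets are prior sets?

\begin{itemize}
\item With at least three players, or with two players and two states, every nonempty compact semialgebraic set compatible with No Fictional Faith is a prior set (Theorem \ref{thm:converse}).
\item With two players and any number of states, the same holds for the priors of one player. For the joint priors we prove a sufficient condition, and we realize every such set without pure priors after adding states of probability zero (Theorem \ref{thm:two}).
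\item In constant-sum games with two players and two states, the class of the main example of \cite{K}, there is another restriction. We identify it, and prove that it gives an exact characterization when no equilibrium has a common prior (Theorems \ref{thm:secant} and \ref{thm:lame}).
\end{itemize}

The closest earlier results concern the sets of Nash equilibrium payoffs. For two players these are the nonempty finite unions of rectangles \cite{LSV}. For three or more they are all nonempty compact semialgebraic sets \cite{V}; see also \cite{Datta,Levy,VV}. Our result for three or more players is an analogue of the latter theorem. The two-player results have no counterpart for Nash equilibria: one unknown bit replaces rectangles by arbitrary semialgebraic shapes, and strict competition produces a class between the two. Section \ref{sec:relation} lists the techniques we borrow.

\section{A story for illustration}

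\begin{example}[The chronicler]
Long after the battle of the two generals described in \cite{K}, a chronicler finds a chart left from another campaign. It marks every pair $(P,Q)$ such that, in some equilibrium, the first general gave probability $P$ to calm weather and the second gave it probability $Q$. The available manoeuvres and the stakes are lost. Can she tell whether the chart is a forgery?

Suppose the marked set is nonempty, closed, described by polynomial inequalities, and away from the edges of the unit square. Then she cannot: some campaign would have produced exactly this chart. Now suppose she also knows that each general cared only about winning, and that exactly one of them had to win. A small disc away from the diagonal may still be genuine. A region bordered by an arc of $P^{1/4}+Q^{1/4}=1$ is certainly forged, however many manoeuvres the generals had.
\end{example}

\section{Definitions and notation}

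\subsection{Extended equilibria and prior sets}

A game with uncertainty $G$ has $N$ players, finite action sets, a finite set $\Theta$ of $k\ge2$ states, and real payoffs $U_i(a_1,\dots,a_N;\theta)$. Payoffs are extended multilinearly to profiles $\us$ of mixed strategies. We write $\Delta=\Delta(\Theta)$ for the simplex of priors and call its vertices \emph{pure}. The regret of player $i$ in state $\theta$ is
\[
\ER_i(\theta\mid\us)=\max_{a_i}U_i(a_i,\sigma_{-i};\theta)-U_i(\us;\theta).
\]
We call the first term her \emph{best payoff} in state $\theta$.

\begin{definition}[Extended equilibrium \cite{K}]
A pair $(\us;\upi)$ with $\upi\in\Delta^N$ is an extended equilibrium if, for every $i$:
\begin{itemize}
\item[(E1)] each action in $\supp\sigma_i$ maximizes $\sum_\theta\pi_i(\theta)U_i(\,\cdot\,,\sigma_{-i};\theta)$;
\item[(E2)] each state in $\supp\pi_i$ maximizes $\ER_i(\,\cdot\mid\us)$.
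\end{itemize}
The \emph{prior set} $\cE(G)\subseteq\Delta^N$ consists of all $\upi$ that occur in extended equilibria.
\end{definition}

Unless stated otherwise, a player's expected payoffs are computed with her own prior. When $N=k=2$ we take $\Theta=\{0,1\}$, put $P=\pi_1(1)$ and $Q=\pi_2(1)$, and regard $\cE(G)$ as a subset of $[0,1]^2$.

\subsection{Semialgebraic sets}

A set is \emph{basic closed} if it is defined by finitely many simultaneous weak polynomial inequalities, and \emph{basic open} if it is so defined by strict ones. Besides the fact that projections of semialgebraic sets are semialgebraic, we use two results, both found in \cite{BCR}.
\begin{itemize}
\item \emph{Finiteness theorem.} A closed semialgebraic set is a finite union of basic closed sets.
\item \emph{Br\"ocker--Scheiderer theorem} \cite{Br,Sch}. In a real algebraic set of dimension $d\ge1$, every basic open set can be defined by $d$ strict inequalities, and every basic closed set by $d(d+1)/2$ weak inequalities.
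\end{itemize}

\begin{definition}[Admissible sets]
A set $E\subseteq\Delta^N$ is \emph{admissible} if it is nonempty, compact and semialgebraic, and has the following property. If $\upi\in E$ and $\pi_i$ is pure, then replacing $\pi_i$ by any prior gives another point of $E$.
\end{definition}

\begin{lemma}\label{lem:nec}
Every prior set is admissible.
\end{lemma}
\begin{proof}
The extended equilibria form a compact semialgebraic set, and $\cE(G)$ is its projection. Nonemptiness is \cite[Theorem 4.1]{K}. The last property is the No Fictional Faith theorem \cite[Theorem 5.1]{K}.
\end{proof}

\section{The converse of No Fictional Faith}

\begin{theorem}[Converse of No Fictional Faith]\label{thm:converse}
Let $N\ge3$, or let $N=k=2$. A set $E\subseteq\Delta^N$ is the prior set of an $N$-player game with state set $\Theta$ if and only if it is admissible.
\end{theorem}

\begin{theorem}[Two players and any number of states]\label{thm:two}
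Let $N=2$, and let $E\subseteq\Delta^2$ be an admissible set in which no pure prior occurs.
\begin{itemize}
\item[(a)] $E$ is a prior set if it is a finite union of sets
\begin{equation}\label{eq:cell}
\{(p,q)\in A\times B:\ h_1(p,q)\ge0,\dots,h_{2k-2}(p,q)\ge0\},
\end{equation}
where the $h_j$ are polynomials and $A,B\subseteq\Delta$ are compact semialgebraic sets without pure priors.
\item[(b)] In every case, $E$ is the prior set of a game with a state set $\Theta'\supseteq\Theta$ of size $k^2$. Here $\Delta$ is identified with a face of $\Delta(\Theta')$.
\item[(c)] A set $A\subseteq\Delta$ is the set of equilibrium priors of player 1 in some two-player game with state set $\Theta$ if and only if either $A=\Delta$, or $A$ is nonempty, compact, semialgebraic and contains no pure prior.
\end{itemize}
\end{theorem}

To prove these theorems, we start from a game that realizes one point of $E$ and insert the rest of $E$ piece by piece.

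\subsection{Realizing one point}

For $p\in\Delta$, put $[p]=\Delta$ if $p$ is pure and $[p]=\{p\}$ otherwise. An admissible set that contains $(p_1,\dots,p_N)$ contains $\prod_i[p_i]$. For $\eta\in\Theta$, consider the bet
\[
b_\eta(p;\theta)=(1_{\theta=\eta}-p_\eta)\prod_{\chi\ne\eta}(1-p_\chi).
\]

\begin{lemma}\label{lem:bets}
Let $D_p$ be the one-player game whose actions are the $k$ bets $b_\eta(p;\cdot)$ and one action paying $0$.
\begin{itemize}
\item[(a)] The best payoff is the same in all states.
\item[(b)] All bets have nonpositive expectation under $\pi$ if and only if $\pi\in[p]$.
\item[(c)] $\cE(D_p)=[p]$.
\end{itemize}
\end{lemma}
\begin{proof}
In state $\theta$ the bet $b_\theta$ pays $\prod_\chi(1-p_\chi)\ge0$, and the other bets pay at most $0$. This gives (a).

The expectation of $b_\eta$ is $(\pi(\eta)-p_\eta)\prod_{\chi\ne\eta}(1-p_\chi)$. If $p$ is not pure, all these products are positive, so the condition in (b) says $\pi\le p$, that is, $\pi=p$. If $p_\eta=1$, the condition reduces to $\pi(\eta)\le1$. This gives (b).

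By (a) and (b), the zero action forms an extended equilibrium with $\pi$ exactly when $\pi\in[p]$. The extended equilibria of a one-player game are the saddle points of its regret matrix. Saddle points are interchangeable, so every equilibrium prior can be paired with the zero action. This gives (c).
\end{proof}

\subsection{Trials and insertion}

\begin{definition}[Trial]
In a \emph{trial}, player $i$ has a finite nonempty set $W_i$ of \emph{working actions} and a finite set $T_i$ of \emph{tests}. Her payoffs are specified for all her actions, but only against working actions of the others. A \emph{solution} is a pair $(\us;\upi)$ that uses only working actions and satisfies (E1) and (E2), with all maxima over actions taken over $W_i\cup T_i$. The prior set $\cE(H)$ of a trial $H$ consists of the prior profiles of its solutions. A finite union of prior sets of trials is called \emph{insertable}.
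\end{definition}

\begin{remark}
Tests are never played, but they impose constraints because they must not be profitable. They also enter the regrets, so adding a test can move the priors. Each construction below therefore has to control the best payoff in every state.
\end{remark}

\begin{lemma}[Insertion]\label{lem:insert}
Let $N\ge2$. For every game $G$ and trial $H$ with the same players and states, there is a game $G'$ with $\cE(G')=\cE(G)\cup\cE(H)$. Consequently, every admissible insertable set is a prior set.
\end{lemma}
\begin{proof}
Add to the tests of $H$ a duplicate of every working action. This does not change the solutions. In $G'$ each player has her working actions, her tests, and her \emph{old} actions from $G$. Choose $L$ so that $1-L$ is below all payoffs of $G$ and $H$, and define her payoff by
\[
\begin{array}{l|ccc}
&\text{others all working}&\text{others all old}&\text{otherwise}\\\hline
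\text{working action}&\text{as in }H&-L&0\\
\text{test}&\text{as in }H&1-L&1\\
\text{old action}&-L&\text{as in }G&2
\end{array}
\]

Suppose that in an equilibrium some player uses a working action. Its duplicate does equally well when the others all work, and strictly better otherwise. Hence the others use only working actions. Applying this to one of the others shows that everybody uses only working actions. At such profiles the old actions are inferior in every state, so they affect neither (E1) nor (E2). The equilibria of this kind are therefore exactly the solutions of $H$.

If nobody uses a working action, the old actions are strictly better than all other actions in every state. The equilibria of this kind are exactly those of $G$.

For the last assertion, choose a point $(p_1,\dots,p_N)$ of the given set $E$. Let $G$ be the game in which each player $i$ separately faces $D_{p_i}$. Then $\cE(G)=\prod_i[p_i]\subseteq E$. Insert the trials one at a time.
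\end{proof}

From now on, $W_i$ is the vertex set of a box, and the payoffs in a trial are affine in each player's vertex. A mixed strategy on $W_i$ then matters only through its mean. We call this mean the player's \emph{point}. It can be any point of the box.

\subsection{Three or more players}

\begin{lemma}\label{lem:three}
For $N\ge3$, every admissible set $E$ is insertable.
\end{lemma}
\begin{proof}
By the finiteness theorem, it suffices to find, for each basic closed $S\subseteq E$ in $\R^{Nk}$, a trial whose prior set lies between $S$ and $E$. Let $M$ be the set of monomials of degree at most $D$ in the coordinates of $\underline p=(p_1,\dots,p_N)$, including the constant monomial $\mathbf 1$. Here $D\ge k$ bounds the degrees of the inequalities defining $S$. Player $j$ has a point $x^j\in[0,1]^M$. For a polynomial $h=\sum_mh_m m$, write $h\langle x^j\rangle=\sum_mh_mx^j_m$.

Working actions pay $0$. For all distinct $j,l\ne i$, player $i$ has the state-independent tests
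\[
\pm(x^j_{\mathbf 1}-1),\qquad \pm(x^j_{mm'}-x^j_mx^l_{m'})\quad(mm'\in M),\qquad -h\langle x^j\rangle,
\]
where $h\ge0$ runs over the inequalities defining $S$. She also has the tests $b_\eta(p_i;\theta)\langle x^j\rangle$ for $\eta\in\Theta$.

Condition (E1) says that every test has nonpositive expectation. Any two players are tested by a third. Thus the state-independent tests are all nonpositive exactly when there is one $\underline p\in S$ with $x^j_m=m(\underline p)$ for all $j$ and $m$. In that case Lemma \ref{lem:bets} shows that the regrets do not depend on the state, so (E2) holds, and that the remaining tests require exactly $\pi_i\in[p_i]$. The prior set of the trial is therefore $\bigcup_{\underline p\in S}\prod_i[p_i]$, which lies between $S$ and $E$.
\end{proof}

\subsection{Two players}

With two players, a test cannot multiply two strategies. It can still multiply the opponent's strategy by the tester's own prior. We use this to make each player's point list the monomials of the \emph{other} player's prior. Conditions involving both priors are then imposed through (E2), which supplies $k-1$ of them for each player.

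\begin{lemma}[Pieces without pure priors]\label{lem:inner}
Every set of the form \eqref{eq:cell} is insertable.
\end{lemma}
\begin{proof}
After splitting $A$ and $B$, we may assume that they are basic closed, and that there are states $\theta_1,\theta_2$ with $p_{\theta_1}\ge1/k$ on $A$ and $q_{\theta_2}\ge1/k$ on $B$. Rename the $2k-2$ polynomials as $g_\theta$ ($\theta\ne\theta_1$) and $f_\theta$ ($\theta\ne\theta_2$), and let $L>0$ bound their absolute values on $\Delta^2$. Let $M$ be the set of monomials of degree at most $D$ in $k$ variables, where $D$ exceeds the degrees of these polynomials and of those defining $A$ and $B$.

The points of players 1 and 2 are $(x,s)$ and $(y,t)$, each in $[0,1]^M\times[0,L]^{k-1}$. Write $\mu=y_{\mathbf 1}$. We describe the payoffs of player 1. Those of player 2 are symmetric, with $f_\theta$, $t$ and $B$ in place of $g_\theta$, $s$ and $A$. Put
\[
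F_{\theta_1}=0,\qquad F_\theta=g_\theta(p,q)-s_\theta\quad(\theta\ne\theta_1),\qquad V_\theta=F_\theta-\sum_\chi p_\chi F_\chi .
\]
The working payoff in state $\theta$ is obtained from $V_\theta$ by replacing each term $m(p)m'(q)$ by $y_mx_{m'}$, and each term $m(p)s_\chi$ by $y_ms_\chi$. It is linear in $y$ and in $(x,s)$. The tests pay:
\begin{itemize}
\item[(T1)] twice the payoff of a working action, with one test for each working action;
\item[(T2)] $\pm(y_{p_\eta m}-1_{\theta=\eta}\,y_m)$, for $\eta\in\Theta$ and $\deg m<D$;
\item[(T3)] $-\sum_mh_my_m$, for each inequality $\sum_m h_m m(p)\ge0$ defining $A$;
\item[(T4)] $\pm(\mu-1)$;
\item[(T5)] $K\mu$ in state $\eta$ and $-K'$ in the other states, for $\eta\in\Theta$.
\end{itemize}
Choose $K>0$ larger than all working payoffs and all payoffs in (T1)--(T4). Then choose $K'>0$ so that the tests (T5) have negative expectation under every prior in $A$. This is possible because $A$ is compact and contains no pure prior.

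Consider a solution, and let $w$ be the expected payoff of player 1. By (T1) we have $2w\le w$. Hence $w\le0$, and every test has nonpositive expectation. The tests (T2) give
\begin{equation}\label{eq:monomials}
y_m=\mu\, m(\pi_1)\qquad(m\in M).
\end{equation}
Then (T4) gives $\mu=1$, and (T3) gives $\pi_1\in A$. Symmetrically, $x_m=m(\pi_2)$ and $\pi_2\in B$. By (T5), the best payoff of player 1 is $K$ in every state. Her regret is thus a constant minus $F_\theta(\pi_1,\pi_2,s)$. Since $\theta_1\in\supp\pi_1$, condition (E2) gives $F_\theta\ge F_{\theta_1}=0$, and so $g_\theta(\pi_1,\pi_2)\ge s_\theta\ge0$. Likewise $f_\theta(\pi_1,\pi_2)\ge0$.

Conversely, let $(\pi_1,\pi_2)$ belong to \eqref{eq:cell}. Take $y_m=m(\pi_1)$, $x_m=m(\pi_2)$, $s_\theta=g_\theta(\pi_1,\pi_2)$ and $t_\theta=f_\theta(\pi_1,\pi_2)$. Every working action has expected payoff $0$, by the form of $V_\theta$. Every test has nonpositive expectation, and the regrets are constant. So this is a solution.
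\end{proof}

This construction fails near a pure prior, where no finite $K'$ suffices. For two states we repair it by letting $\mu$ shrink as the prior approaches certainty.

\begin{lemma}[Pieces at an edge]\label{lem:edge}
Let $N=k=2$, let $0<\delta\le1/2$, and let $J\subset(0,1)$ be a compact interval. Let $f,g$ be polynomials in $(P,Q)$ with $f(0,Q)\le0$ on $J$. Then the following set is insertable:
\begin{equation}\label{eq:edge}
\{(P,Q)\in[0,1]\times J: f(0,Q)=0\}\ \cup\ \{(P,Q)\in(0,\delta]\times J: f\ge0,\ g\ge0\}.
\end{equation}
In particular, $[0,1]\times J$ is insertable (take $f=0$).
\end{lemma}
\begin{proof}
Write $f(P,Q)=f(0,Q)+Pf^*(P,Q)$. Use the preceding trial with $\theta_1=\theta_2=0$, $A=\{P\le\delta\}$ and $B=J$. Give player 1 the polynomial $g$, and give player 2 the polynomial $f(0,Q)+f^*(P,Q)$. Make three changes.
\begin{itemize}
\item In the working payoff of player 2, omit the factor $y_{\mathbf 1}$ from the terms that come from $f(0,Q)$.
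\item Replace the tests (T4) of player 1 by the single test $\mu-1_{\theta=1}$.
\item In the tests (T5) of player 1, take $K'=K$.
\end{itemize}
Let $L$ also bound $|f|$. The working payoffs of player 1 and her tests (T1)--(T3) are linear in $y$, and her new test pays at most $\mu$. We can therefore choose $K$ so that her best payoff is $K\mu$ in both states whenever \eqref{eq:monomials} holds.

In a solution we obtain, as before, \eqref{eq:monomials}, $x_m=m(\pi_2)$ and $Q\in J$. The new test gives $\mu\le P$. Condition (E2) for player 2 gives
\[
f(0,Q)+\mu f^*(P,Q)\ge0 .
\]
If $\mu=0$, then $f(0,Q)=0$. If $\mu>0$, then $0<P\le\delta$ by (T3), and (E2) for player 1 gives $\mu g(P,Q)\ge0$. Moreover $f^*(P,Q)\ge0$, because $f(0,Q)\le0$. Hence $f(P,Q)\ge f(0,Q)+\mu f^*(P,Q)\ge0$. In both cases $(P,Q)$ lies in \eqref{eq:edge}.

Conversely, take $x_m=m(\pi_2)$ and define $y$ by \eqref{eq:monomials}. For a point of the first set in \eqref{eq:edge}, use $\mu=s=t=0$. For a point of the second, use $\mu=P$, $s=g(P,Q)$ and $t=f(P,Q)$. The tests (T5) of player 1 have expectations $K((1-P)\mu-P)$ and $K(P\mu-(1-P))$, which are nonpositive in both cases. So are the expectations of all other tests. Working actions have expected payoff $0$, and the regrets are constant. Thus we have a solution.
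\end{proof}

With two states, only two inequalities are available for each piece, while the Br\"ocker--Scheiderer bound for closed planar sets is three. Rectangles make up the difference.

\begin{lemma}[Two inequalities suffice]\label{lem:plane}
Every compact semialgebraic set $E\subset\R^2$ is a finite union of sets $(I\times J)\cap\{f\ge0,\ g\ge0\}$, where $I,J$ are compact intervals and $f,g$ are polynomials.
\end{lemma}
\begin{proof}
The set $E$ is a finite union of points, of basic open subsets of irreducible curves, and of basic open subsets of the plane. We show that each nonempty piece lies in a set $\{f\ge0,g\ge0\}$ that has only finitely many points outside $E$. This is clear for a point.

By the Br\"ocker--Scheiderer theorem, a piece of the second kind is $\{h=0,g>0\}$ with $h$ irreducible. Since the piece is nonempty, $h$ does not divide $g$. By B\'ezout's theorem, $\{-h^2\ge0,g\ge0\}$ has only finitely many additional points.

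A piece of the third kind is $O=\{f>0,g>0\}$. Removing square factors from $f$ and $g$ does not change the closure of $O$. After doing so, write $f=ab$ and $g=bc$ with $a,b,c$ pairwise coprime. Then
\[
\{f>0,\ g>0\}=\{b(a+c)>0,\ ac>0\},
\]
and the two polynomials on the right are coprime. Removing square factors again, we may assume that $fg$ is squarefree. Then $fg$ and its gradient have finitely many common zeros. At any other point of $\{f\ge0,g\ge0\}$, at most one of $f,g$ vanishes, and it has nonzero gradient there. Such a point lies in $\overline O\subseteq E$.

Finally, cover $E$ by finitely many closed rectangles that avoid the finitely many extra points, and intersect.
\end{proof}

We can now assemble the two proofs.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Necessity is Lemma \ref{lem:nec}. For $N\ge3$, sufficiency follows from Lemmas \ref{lem:insert} and \ref{lem:three}.

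Let $N=k=2$ and let $E$ be admissible. If $E$ contains a corner of the square, then $E=[0,1]^2$, which is the prior set of the game with all payoffs zero. Assume that $E$ contains no corner. By compactness and Lemma \ref{lem:insert}, it suffices to find, for each $z\in E$, an insertable subset of $E$ that contains all points of $E$ near $z$. For $z\in(0,1)^2$ this follows from Lemmas \ref{lem:plane} and \ref{lem:inner}.

After exchanging players or states, the remaining case is $z=(0,Q_0)$ with $0<Q_0<1$. The segment $[0,1]\times\{Q_0\}$ lies in $E$ and is insertable by Lemma \ref{lem:edge}. We treat $[0,\delta]\times J$ with $J=[Q_0,Q_0+\delta]$ and $\delta$ small. The half-neighbourhood below $Q_0$ is treated in the same way.

Since $E$ is semialgebraic, for small $\delta$ the segment $\{0\}\times J$ either lies in $E$ or meets $E$ only in $z$. In the first case $[0,1]\times J\subseteq E$, and this strip is insertable.

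In the second case put $\Omega=(0,\delta]\times(Q_0,Q_0+\delta]$. For small $\delta$, each rectangle given by Lemma \ref{lem:plane} either contains $\Omega$ or misses it. Thus $E\cap\Omega$ is a finite union of sets $\Omega\cap\{f\ge0,g\ge0\}$. Replace zero polynomials by $1$, divide by powers of $P$, and shrink $\delta$. We may then assume that $f(0,Q)$ and $g(0,Q)$ have no zero in $(Q_0,Q_0+\delta]$. They cannot both be positive there, for then the closed set $E$ would contain $\{0\}\times J$. Say $f(0,Q)$ is negative there. The set \eqref{eq:edge} contains $\Omega\cap\{f\ge0,g\ge0\}$, and its other points lie on $[0,1]\times\{Q_0\}$. It is therefore an insertable subset of $E$. These sets and the segment $[0,1]\times\{Q_0\}$ cover $E\cap([0,\delta]\times J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Part (a) follows from Lemmas \ref{lem:insert} and \ref{lem:inner}.

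For (b), write $E$ as a finite union of basic closed subsets of the affine hull of $\Delta^2$, which has dimension $2k-2$. Each can be defined by $(k-1)(2k-1)\le2k^2-2$ inequalities. Apply (a) on $\Theta'$, taking for $A$ and $B$ the two projections of $E$.

In (c), necessity follows from Lemma \ref{lem:nec}. For sufficiency, use the zero game if $A=\Delta$, and otherwise apply (a) to $A\times A$.
\end{proof}

\section{The Secant Law}

In this section $N=k=2$ and the games are constant-sum. Subtracting a constant, we take them to be zero-sum. For a function $f$ of one variable and $P\ne Q$, write
\[
f[P,Q]=\frac{f(P)-f(Q)}{P-Q}.
\]

\begin{definition}[Secant cell]
Let $I,J\subseteq[0,1]$ be compact intervals, possibly points. Let $f,\alpha^\pm,\beta^\pm$ be real rational functions, where $f$ has no pole on $I\cup J$, the $\alpha^\pm$ have none on $I$, and the $\beta^\pm$ have none on $J$. The associated \emph{secant cell} is the set of $(P,Q)\in I\times J$ with $P\ne Q$ and
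\begin{equation}\label{eq:secant}
\alpha^-(P)\le f[P,Q]\le\alpha^+(P),\qquad \beta^-(Q)\le f[P,Q]\le\beta^+(Q).
\end{equation}
\end{definition}

\begin{theorem}[Secant Law]\label{thm:secant}
Consider constant-sum games with two players and two states.
\begin{itemize}
\item[(a)] The part of any prior set off the diagonal $P=Q$ is a finite union of secant cells.
\item[(b)] A set disjoint from the diagonal is a prior set if and only if it is a nonempty compact subset of $(0,1)^2$ and a finite union of secant cells.
\end{itemize}
\end{theorem}

\subsection{Why secants appear}

\begin{proof}[Proof of Theorem \ref{thm:secant}(a)]
Let $A_0,A_1$ be the payoff matrices of player 1, and put $A_t=(1-t)A_0+tA_1$. A \emph{pattern} consists of nonempty sets $R$ of rows and $C$ of columns, two rows $a_0,a_1$, and two columns $b_0,b_1$. It defines two families of polytopes.
\begin{itemize}
\item $Y(P)$ consists of the mixed strategies $y$ supported in $C$ such that every row in $R$ maximizes $A_Py$, and $a_\theta$ maximizes $A_\theta y$ for $\theta=0,1$.
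\item $X(Q)$ consists of the mixed strategies $x$ supported in $R$ such that every column in $C$ minimizes $x^\T A_Q$, and $b_\theta$ minimizes $x^\T A_\theta$ for $\theta=0,1$.
\end{itemize}
Condition (E1) holds exactly when $x\in X(Q)$ and $y\in Y(P)$ for some pattern. Put
\[
\alpha(y)=(A_1y)_{a_1}-(A_0y)_{a_0},\qquad \beta(x)=(x^\T A_1)_{b_1}-(x^\T A_0)_{b_0}.
\]
Each player has equal regrets in the two states exactly when
\begin{equation}\label{eq:equal}
\alpha(y)=x^\T(A_1-A_0)y=\beta(x).
\end{equation}
This implies (E2), and is equivalent to it when $0<P,Q<1$.

Call a pattern \emph{active} if $Y(P)\ne\emptyset$ for infinitely many $P$ and $X(Q)\ne\emptyset$ for infinitely many $Q$. Fix an active pattern. Let $A'_t$ be the $R\times C$ submatrix of $A_t$, and let $\mathbf e$ denote a vector of ones. Each of the two linear systems
\[
\hat x^\T A'_t=f\,\mathbf e^\T,\quad \hat x^\T\mathbf e=1
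\qquad\text{and}\qquad
A'_t\hat y=\tilde f\,\mathbf e,\quad \mathbf e^\T\hat y=1
\]
is solvable for infinitely many real $t$. Comparing the ranks of the coefficient and augmented matrices shows that each is solvable over the field $\R(t)$. Fix such solutions. Then $f=\hat x^\T A'_t\hat y=\tilde f$, so both players have the same rational function $f$.

Let $P$ and $Q$ avoid the poles of these solutions. For $y\in Y(P)$, the rows in $R$ have a common payoff, which equals $\hat x(P)^\T A'_Py=f(P)$. For $x\in X(Q)$, the columns in $C$ likewise have the common payoff $f(Q)$. Hence $x^\T A_Py=f(P)$ and $x^\T A_Qy=f(Q)$. Since $x^\T A_ty$ is affine in $t$, for $P\ne Q$ we obtain
\begin{equation}\label{eq:slope}
x^\T(A_1-A_0)y=f[P,Q].
\end{equation}

By Cramer's rule, the candidate vertices of $Y(P)$ and $X(Q)$ are rational functions of the parameter. Their feasibility, and the order of their values under $\alpha$ and $\beta$, change only finitely often. So there is a finite set $Z\subset[0,1]$, containing $0$, $1$ and all the poles above that lie in $[0,1]$, with the following property for every pattern. On each component of $[0,1]\setminus Z$, either $Y(P)$ is always empty, or it is never empty and $\alpha(Y(P))=[\alpha^-(P),\alpha^+(P)]$ with $\alpha^\pm$ rational. The same holds for $X(Q)$ and $\beta^\pm$.

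Take a pattern and two components on which $Y$ and $X$, respectively, are nonempty. Let $I$ and $J$ be their closures. The pattern is active. The five rational functions are bounded on the relevant components, so they have no poles at the endpoints and define a secant cell. For every $P\in I$ and every number in $[\alpha^-(P),\alpha^+(P)]$, there is $y\in Y(P)$ with this value of $\alpha(y)$ and with common row payoff $f(P)$. At the endpoints of $I$ this follows by taking limits. The same holds for $X(Q)$. By \eqref{eq:equal} and \eqref{eq:slope}, the cell is contained in the prior set. By the same equations, these cells contain every off-diagonal point of the prior set with $P,Q\notin Z$.

The remaining points lie on finitely many horizontal and vertical lines. The prior set meets each such line in finitely many points and closed segments. With the diagonal removed, these are secant cells in which all five functions are zero.
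\end{proof}

\begin{example}[Generals and the weather]
In the example of \cite{K}, let state 1 be ``Calm''. Then
$A_t=\left(\begin{smallmatrix}1&0\\1-t&1\end{smallmatrix}\right)$, and the fully mixed pattern gives
\[
f(t)=\frac1{1+t},\qquad \alpha^\pm(P)=-\frac P{1+P},\qquad\beta^\pm(Q)=-\frac{1-Q}{1+Q}.
\]
The conditions \eqref{eq:secant} become $P(1+Q)=1$ and $(1+P)(1-Q)=1$. Their solution is the pair $P=1/\sqrt2$, $Q=\sqrt2-1$ found in \cite{K}.
\end{example}

\subsection{Inserting a secant cell}

Lemma \ref{lem:insert} rewards all players for coordinating, which a zero-sum game cannot do in any single state. Players with different priors can, however, both expect to gain from the same bet. The next construction uses such a bet to sustain the wanted equilibria, and uses (E2) to exclude the unwanted ones.

\begin{lemma}[Zero-sum insertion]\label{lem:zs}
Let $G$ be a zero-sum game, and let $S$ be a secant cell whose intervals $I,J$ are disjoint and lie in $(0,1)$. Then there is a zero-sum game $G'$ with $\cE(G')=\cE(G)\cup S$.
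\end{lemma}
\begin{proof}
After exchanging the states if necessary, there are $c$ and $\delta>0$ with $I\subset(0,c-\delta]$ and $J\subset[c+\delta,1)$. Adding an affine function to $f$, and its slope to $\alpha^\pm$ and $\beta^\pm$, leaves $S$ unchanged. So we may assume that $f\ge2$ on $I$ and $f\le-2$ on $J$.

\medskip\noindent\textbf{Working actions.}
Write $f=n(t)/d(t)$ in lowest terms. Let $D$ be a large integer, let $n\in\R^{D+1}$ also denote the coefficient vector of $n(t)$, and put $e=(1,0,\dots,0)$. Define the square matrix $B_t$, affine in $t$, by
\[
B_t\zeta=\Big(\sum_{m=0}^Dd_m\zeta_m,\ \zeta_1-t\zeta_0,\ \dots,\ \zeta_D-t\zeta_{D-1}\Big).
\]
For $t\in I\cup J$ it is invertible, with $B_t^{-1}e=(t^m/d(t))_m$. Hence $n\cdot B_t^{-1}e=f(t)$.

The points of the two players are $a=(\xi,x,x')$ and $b=(\zeta,y,y')$, with all six components in $\R^{D+1}$. Write $\alpha(b)=y'_0$ and $\beta(a)=x'_0$. Choose boxes large enough to contain every solution of
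\begin{equation}\label{eq:star}
\begin{aligned}
&P\in I,\quad B_P\zeta=e,\quad y_m=P^m,\quad y'_m=\alpha(b)P^m,\quad \alpha^-(P)\le\alpha(b)\le\alpha^+(P),\\
&Q\in J,\quad B_Q^\T\xi=n,\quad x_m=Q^m,\quad x'_m=\beta(a)Q^m,\quad \beta^-(Q)\le\beta(a)\le\beta^+(Q).
\end{aligned}
\end{equation}
The working actions are the vertices of these boxes. The working payoff to player 1 is
\[
u_\theta(a,b)=n\cdot\zeta+\xi\cdot(e-B_\theta\zeta)=\xi\cdot e-\zeta\cdot(B_\theta^\T\xi-n).
\]

\medskip\noindent\textbf{Tests.}
A test of player 1 pays her $n\cdot\zeta$ plus one of the following \emph{residuals}:
\begin{itemize}
\item $2\tilde\xi\cdot(e-B_\theta\zeta)$, for each vertex $\tilde\xi$ of the box of $\xi$;
\item $\theta-\max I$ and $\min I-\theta$;
\item $\pm(e-B_\theta\zeta)_m$, $\ \pm(y_0-1)$, $\ \pm(y_{m+1}-\theta y_m)$ and $\pm(y'_{m+1}-\theta y'_m)$;
\item two linear functions of $(y,y')$, obtained as follows. Multiply $\alpha^-(P)-\alpha$ and $\alpha-\alpha^+(P)$ by the squares of their reduced denominators, and replace $P^m$ by $y_m$ and $\alpha P^m$ by $y'_m$.
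\end{itemize}
A test of player 2 pays her $-\xi\cdot e$ plus a residual. Her residuals are defined in the same way, with $B_\theta^\T\xi-n$, vertices $\tilde\zeta$, $J$, $x$, $x'$ and $\beta^\pm$.

Suppose both players use only working actions. We claim that no test is profitable exactly when \eqref{eq:star} holds. Player 1 expects $n\cdot\zeta+w$, where $w=\xi\cdot(e-B_P\zeta)$. If no test is profitable, averaging the first family gives $2w\le w$. Then every residual has expectation at most $w\le0$, which gives the first line of \eqref{eq:star}. The second line follows in the same way. Conversely, under \eqref{eq:star} every residual has nonpositive expectation. Every working action of player 1 yields her $f(P)$, and every working action of player 2 yields her $-f(Q)$. This proves the claim, and also shows that under \eqref{eq:star}
\begin{equation}\label{eq:uslope}
u_1(a,b)-u_0(a,b)=f[P,Q].
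\end{equation}

\medskip\noindent\textbf{The game.}
Each vertex $a$ gives three rows $(a,0),(a,1),(a,2)$, of which only $(a,0)$ counts as working. Likewise each vertex $b$ gives three columns. Each player also has her tests and two \emph{prizes}, indexed by $j\in\{0,1\}$. All these actions are \emph{new}. In addition, each player has her \emph{old} actions from $G$.

With $\tau=\theta-c$, put
\[
(\Gamma_{lm})_{l,m=0}^2=\begin{pmatrix}0&0&\tau-\delta\\0&-\tau&-\delta/2\\\tau+\delta&\delta/2&\tau\end{pmatrix}.
\]
Let $r_\theta(b)$ be the payoff of a test $r$ to player 1, and let $s_\theta(a)$ be the payoff of a test $s$ to player 2. If $s$ is prize $j$ of player 2, put $s_\theta(a)=L-\theta\beta(a)$ for $\theta=j$, and $s_\theta(a)=-L'$ otherwise. In state $\theta$, the game $G'$ pays player 1
\[
\begin{array}{l|cccc}
&(b,0)&(b,m),\ m\ne0&\text{test or prize }s&\text{old}\\\hline
(a,0)&u_\theta&u_\theta+\Gamma_{0m}&-s_\theta(a)&-2\\
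(a,l),\ l\ne0&u_\theta+\Gamma_{l0}&u_\theta+\Gamma_{lm}&1-s_\theta(a)&-1\\
\text{test }r&r_\theta(b)&r_\theta(b)-1&0&-1\\
\text{prize }j=\theta&2K+\theta\alpha(b)&K&K&-1\\
\text{prize }j\ne\theta&-K'&-K'-1&-K'-1&-1\\
\text{old}&2&1&1&G
\end{array}
\]
Here $G$ is multiplied by a positive number so that its payoffs lie in $[-\varepsilon,\varepsilon]$. This does not change its equilibria. The positive constants are chosen in the following order.
\begin{enumerate}
\item $L-\max|\beta(a)|$ exceeds $2$, all $|u_\theta+\Gamma_{lm}|$, and the absolute values of all test payoffs.
\item $L'$ makes the prizes of player 2 negative in expectation against working rows, for all $Q\in J$.
\item $K$ exceeds $\max|\alpha(b)|$ and the absolute values of all entries outside the prize rows and the block $G$.
\item $K'$ makes the prizes of player 1 negative in expectation against working columns, for all $P\in I$.
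\item $\varepsilon=1/(32\Lambda^2)$, where $\Lambda\ge2$ bounds the absolute values of all entries outside the block $G$.
\end{enumerate}

\medskip\noindent\textbf{Equilibria in which somebody works.}
Suppose player 1 uses $(a,0)$. Compare it with $(a,1)$ if $P<c$, and with $(a,2)$ if $P\ge c$. The expected gains against $(b,0),(b,1),(b,2)$ are
\[
\big(0,\ c-P,\ c-P+\tfrac\delta2\big)\qquad\text{and}\qquad\big(P-c+\delta,\ \tfrac\delta2,\ \delta\big),
\]
respectively. Against every other column the gain is $1$. Hence player 2 uses only working actions.

Suppose player 2 uses $(b,0)$. Compare it with $(b,1)$ if $Q>c$, and with $(b,2)$ if $Q\le c$. Her expected gains against $(a,0),(a,1),(a,2)$ are
\[
\big(0,\ Q-c,\ Q-c+\tfrac\delta2\big)\qquad\text{and}\qquad\big(c-Q+\delta,\ \tfrac\delta2,\ \delta\big),
\]
respectively. Against every other row her gain is positive. Hence player 1 uses only working actions.

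So if somebody works, both players use only working actions. For such profiles, (E1) implies \eqref{eq:star}. Conversely, \eqref{eq:star} implies (E1). Indeed, the players expect $f(P)\ge2$ and $-f(Q)\ge2$, so neither old actions nor prizes are profitable. Tests are not profitable by the claim above. The remaining actions are not profitable because $P-c+\delta\le0\le Q-c-\delta$.

The best payoffs in state $\theta$ are $2K+\theta\alpha(b)$ and $L-\theta\beta(a)$. Since $0<P,Q<1$, condition (E2) says that
\[
\alpha(b)=u_1(a,b)-u_0(a,b)=\beta(a).
\]
By \eqref{eq:star} and \eqref{eq:uslope}, the priors of these equilibria form exactly the set $S$.

\medskip\noindent\textbf{Equilibria in which nobody works.}
Let $h_i$ be the probability that player $i$ uses a new action. Against old actions, every new action is worse than every old one in both states. So $h_1=0$ if and only if $h_2=0$, and the equilibria with $h_1=h_2=0$ are exactly those of $G$.

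It remains to exclude $h_1,h_2>0$. Let $v(\theta)$ be the payoff to player 1 in state $\theta$, conditional on both actions being new. Extend $v$ affinely to $[0,1]$. The new actions used by player 1 are at least as good as her old actions, so
\[
h_2v(P)-(1-h_2)\ge h_2-\varepsilon .
\]
Thus $h_2v(P)\ge1/2$. In the same way, $-h_1v(Q)\ge1/2$. It follows that
\begin{equation}\label{eq:optimism}
h_1,h_2\ge\frac1{2\Lambda},\qquad v(P)-v(Q)\ge1 .
\end{equation}
In each state the best new row is a prize, which pays $h_2K-(1-h_2)$. Every old row pays within $\varepsilon$ of $h_2$. So the best payoff of player 1 is within $\varepsilon$ of a number that does not depend on the state. Her actual payoff is within $\varepsilon$ of $h_1h_2v(\theta)+h_2-h_1$. Her regret in state $\theta$ is therefore within $2\varepsilon$ of a constant minus $h_1h_2v(\theta)$. By \eqref{eq:optimism}, her expected regret under the prior $Q$ exceeds that under $P$ by at least
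\[
\frac1{4\Lambda^2}-4\varepsilon>0 .
\]
This contradicts (E2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:secant}(b)]
An admissible set that meets the boundary of the square contains a full horizontal or vertical segment, so it meets the diagonal. Necessity therefore follows from Lemma \ref{lem:nec} and part (a).

Conversely, let $E$ be as stated. Cover $E$ by finitely many closed rectangles in $(0,1)^2$ that miss the diagonal. Intersecting the cells with these rectangles, we may assume that each cell satisfies the hypothesis of Lemma \ref{lem:zs}. Choose $(p,q)\in E$. Let player 1 choose an action of $D_p$ and player 2 an action of $D_q$, and pay player 1 the first payoff minus the second. The opponent's term affects neither best responses nor regrets. By Lemma \ref{lem:bets}, this zero-sum game has prior set $\{(p,q)\}$. Insert the cells one at a time.
\end{proof}

\subsection{A possible shape and an impossible one}

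\begin{example}[Discs]
Take a closed disc in $(0,1)^2$ with centre $(P_0,Q_0)$ and radius $r<|P_0-Q_0|/2$. Put
\[
f(t)=t^4-2(P_0+Q_0)t^3+(P_0^2+Q_0^2+4P_0Q_0-r^2)t^2 .
\]
Comparing the coefficients of $Q^3$, $Q^2$ and $Q$ shows that, for some polynomial $\alpha$,
\[
f[P,Q]-\alpha(P)=(P+Q-2P_0)\big((P-P_0)^2+(Q-Q_0)^2-r^2\big).
\]
The first factor has no zero on the square circumscribed about the disc. Use $\alpha$ as one of $\alpha^\pm$, and make the other three bounds in \eqref{eq:secant} vacuous. This exhibits the disc as a secant cell. It is therefore the prior set of a constant-sum game.
\end{example}

\begin{theorem}[A forbidden curve]\label{thm:lame}
In a constant-sum game with two players and two states, the boundary of the prior set meets the curve $P^{1/4}+Q^{1/4}=1$ in only finitely many points.
\end{theorem}
\begin{proof}
Suppose there are infinitely many such points. The curve meets the diagonal once, and meets each horizontal or vertical line at most once. So infinitely many of the points lie in a single cell from Theorem \ref{thm:secant}(a), and in the interior of its rectangle. They are not interior points of the cell. Hence one of the four inequalities \eqref{eq:secant} is an equality at infinitely many of them, without being an identity in $(P,Q)$.

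By symmetry, say this equality is $f[P,Q]=\alpha(P)$. The curve is parametrized by $(t^4,(t-1)^4)$, so $f[t^4,(t-1)^4]=\alpha(t^4)$ holds in $\mathbb C(t)$. Multiplying $t$ by fourth roots of unity gives
\begin{equation}\label{eq:roots}
f[t^4,(t+\omega)^4]=\alpha(t^4)\qquad(\omega=\pm1,\pm \mathrm i).
\end{equation}
Thus the points of the graph of $f$ above the four numbers $(t+\omega)^4$ lie on one line, of slope $\alpha(t^4)$. Put $t'=t+1+\mathrm i$. Then $t'-\mathrm i=t+1$ and $t'-1=t+\mathrm i$, so the lines for $t$ and $t'$ share two points. Therefore
\[
\alpha(t^4)=f[(t+1)^4,(t+\mathrm i)^4]=\alpha((t+1+\mathrm i)^4).
\]
A periodic rational function is constant, so $\alpha$ is a constant. By \eqref{eq:roots}, the function $f(t^4)-\alpha t^4$ has period $1$, so it is constant as well. Then $f[P,Q]=\alpha$ identically, a contradiction.
\end{proof}

\begin{remark}
The arc $\{(t^4,(1-t)^4):1/4\le t\le1/3\}$ is admissible. By Theorem \ref{thm:converse} it is the prior set of a game with two players and two states. By Theorem \ref{thm:lame} no such game is constant-sum. So the Secant Law does not follow from No Fictional Faith.
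\end{remark}

\section{Relation to other frameworks}\label{sec:relation}

\paragraph{Minimax regret in games:}
Hyafil and Boutilier \cite{HB} define minimax-regret equilibria under type uncertainty and prove that they exist. Konczer \cite{K0,K} makes the regret-maximizing priors part of the solution. Existence and No Fictional Faith are the only results we use from this literature, and they supply the necessity in Theorem \ref{thm:converse}.

\paragraph{Universality of Nash equilibria:}
Datta \cite{Datta} realizes real algebraic varieties as sets of totally mixed equilibria. Levy \cite{Levy} and Vigeral and Viossat \cite{VV} realize compact semialgebraic sets as projections of equilibrium sets, using additional players. Vigeral \cite{V} characterizes the sets of equilibrium payoffs for $N\ge3$. Storing monomials in mixed strategies, and falling back on one chosen point of the target set, are ideas from this literature. Enforcing polynomial constraints by unprofitable actions is familiar from hardness reductions such as \cite{BH}. Forming unions by weak domination goes back at least to \cite{LSV}. Our additions are the control of the state-by-state best payoffs, including near pure priors, the use of the priors and of (E2) in place of a third player, and the zero-sum insertion.

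\paragraph{Bimatrix and matrix games:}
The rectangles of \cite{LSV} arise because Nash equilibria with the same supports are interchangeable. In a game with uncertainty, the bilinear condition (E2) destroys this property. Equation \eqref{eq:slope} shows that with two states and a constant sum, the bilinear term is determined by the pattern and the two priors. The function $f$ is a version of the Shapley--Snow formula for the value of a matrix game \cite{SS}. Its representation as $n\cdot B_t^{-1}e$ is the standard companion form of a rational function.

\section{Conclusion}

For three or more players, and for two players facing a binary state, No Fictional Faith is the only restriction on prior sets beyond nonemptiness, compactness and semialgebraicity. Any further general statement about prior sets must therefore assume something about the payoffs. The constant-sum assumption yields one such statement, the Secant Law, which is exact when the players never share a prior.

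Two cases are not settled here. For two players and at least three states, we do not know whether every admissible set can be realized without additional states. For constant-sum games with two states, we have not characterized the prior sets that meet the diagonal.

\begin{thebibliography}{99}
\bibitem{BH} M. L. T. Berthelsen and K. A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Br} L. Br\"ocker. On basic semialgebraic sets. \emph{Expositiones Mathematicae} 9 (1991), 289--334.
\bibitem{Datta} R. S. Datta. Universality of Nash equilibria. \emph{Mathematics of Operations Research} 28 (2003), 424--432.
\bibitem{HB} N. Hyafil and C. Boutilier. Regret minimizing equilibria and mechanisms for games with strict type uncertainty. \emph{Proceedings of UAI}, 2004. arXiv:1207.4147.
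\bibitem{K0} J. Konczer. Statistical games. arXiv:2402.15892, 2024.
\bibitem{K} J. Konczer. Non-cooperative games with uncertainty. arXiv:2503.01889, 2025.
\bibitem{LSV} E. Lehrer, E. Solan and Y. Viossat. Equilibrium payoffs of finite games. \emph{Journal of Mathematical Economics} 47 (2011), 48--53.
\bibitem{Levy} Y. J. Levy. Projections and functions of Nash equilibria. \emph{International Journal of Game Theory} 45 (2016).
\bibitem{Sch} C. Scheiderer. Stability index of real varieties. \emph{Inventiones Mathematicae} 97 (1989), 467--483.
\bibitem{SS} L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In \emph{Contributions to the Theory of Games I}, Princeton University Press, 1950.
\bibitem{V} G. Vigeral. A characterization of sets of equilibrium payoffs of finite games with at least 3 players. Preprint, CEREMADE, Universit\'e Paris-Dauphine.
\bibitem{VV} G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. arXiv:1601.01895, 2016.
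\end{thebibliography}

\end{document}
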